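# Risk-Seeking Bayesian Optimization in Large Environments: Minimax Rates for the Extreme Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In risk-seeking Bayesian optimization, a learner is judged by the best reward it obtains in $T$ steps, while an uncontrollable variable is drawn from a set $\mathcal W$. The known bounds on the resulting extreme regret grow roughly as $\sqrt{|\mathcal W|}$ and are vacuous once $|\mathcal W|\ge T$. Iwazaki et al. (2024) asked whether this dependence can be avoided. We show that it is necessary for general kernels, but disappears for squared exponential (SE) and Matérn kernels when the environmental distribution is spread over a cube. For these kernels we determine the minimax rate on fine grids and on the continuum, up to logarithmic factors, in every dimension and for every smoothness. Our main algorithm eliminates inputs according to a certified record and the remaining budget. In the heteroscedastic model, it improves the known rate for SE kernels from $\tilde O(T^{-1/3})$ to $\tilde O(T^{-1/2})$.

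## 1 INTRODUCTION

Many expensive experiments need to succeed only once. A chemist keeps the best sample from a series of syntheses, and an engineer keeps the best model from a series of training runs. Each outcome depends partly on factors that nobody controls, so an input with a poor average and a long upper tail may be the right choice.

Iwazaki et al. (2024) formalized this problem as risk-seeking Bayesian optimization (BO). In their *environmental model*, the reward is $f(x,w)$, where $w$ is drawn from a known distribution $p$ on a finite set $\mathcal W$. In their *heteroscedastic model*, the reward is Gaussian with unknown mean and variance. They proposed kernel explore-then-commit (kernel-ETC) algorithms for both.

For the environmental model, their Theorem 2.1 gives extreme regret $\tilde O(\gamma(T)/\sqrt{\underline pT})$, and their Theorem 4.1 gives $\tilde O(\sqrt{\gamma(T)/(\underline pT)})$. Here $\gamma(T)$ is the maximum information gain (MIG), $\underline p=\min_w p(w)\le 1/|\mathcal W|$, and $\tilde O$ hides logarithmic factors. Describing the same environment on a finer grid therefore weakens the guarantee and eventually destroys it. They left open whether the factor $\sqrt{|\mathcal W|}$ can be removed.

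**Our Contributions** We answer this question and improve the guarantees in both models.

- We propose *kernel record elimination* (kernel-RE) and bound its regret for general kernels and finite or infinite $\mathcal W$. For SE and Matérn kernels with a spread-out $p$, the bound does not depend on $|\mathcal W|$ (Theorem 2.1).
- For general kernels, no algorithm avoids the factor $\underline p^{-1/2}$, even when $p$ is uniform (Theorem 2.2).
- In the heteroscedastic model, kernel-RE improves the exponent from $1/3$ to $1/2$ for SE kernels, and from $\nu/(3\nu+d)$ to $\nu/(2\nu+d)$ for Matérn kernels (Theorem 3.1).
- We find the minimax exponent in large environments (Theorem 4.1). For the SE kernel with one variable of each type, the rate is $T^{-5/6}$ up to logarithms. The previous bound was $\tilde O(\sqrt{|\mathcal W|/T})$.

**Related Works** The closest work is Iwazaki et al. (2024), and we know of no later improvement of its bounds. Uncontrollable environments are studied for other risk measures by Inatsu et al. (2022) and Inatsu (2025).

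The finite-armed version of the problem is the extreme bandit (Cicirello and Smith, 2005; Carpentier and Valko, 2014), for which Achab et al. (2017) and Baudry et al. (2022) analyze ETC. Nishihara et al. (2016) observed that the best arm depends on the current record and the remaining horizon. Their impossibility theorem concerns a ratio of horizons, so it does not conflict with our additive bounds. Our analysis combines their observation with an inequality of the type given by Sen (1970) and the idea of rollout (Bertsekas et al., 1997).

Phased elimination for kernel bandits was developed by Camilleri et al. (2021) and Li and Scarlett (2022). Our design and estimator adapt those of Camilleri et al. Ma and Scarlett (2026) prove general lower bounds that nearly match these methods, and Dey et al. (2026) apply phased elimination to risk-sensitive objectives. Local polynomial approximation is used for bandits by Liu et al. (2021). These works concern cumulative regret.

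Astete-Morales et al. (2016) showed, for a noisy quadratic, that scattering queries around an estimate makes the best queried point converge faster than the estimate. Section 4 uses this effect together with the proximal map of Moreau (1965). Our lower bounds build on the hidden-bump method of Scarlett et al. (2017).

## 2 ENVIRONMENTAL MODEL SETTING

**Problem Setup** Let $\mathcal X\subset\mathbb R^{d_1}$, $\mathcal W\subset\mathbb R^{d_2}$ and $D=d_1+d_2$. Let $p$ be a known distribution on $\mathcal W$, which need not be finite. At step $t$, the learner chooses $x_t$ and then observes $w_t\sim p$ and $y_t=f(x_t,w_t)+\eta_t$, where $\eta_t\sim\mathcal N(0,\sigma^2)$. All $w_t$ and $\eta_t$ are independent.

The function $f$ lies in the reproducing kernel Hilbert space (RKHS) $\mathcal H(k)$ of a known kernel with $k(z,z)\le1$, and $\|f\|\le B$. We write $\phi(z)=k(z,\cdot)$.

Fix finite measurable partitions of $\mathcal X$ and $\mathcal W$ such that $\|\phi(z)-\phi(z')\|\le 1/T$ within each product cell, and let $N$ be the number of product cells. Let $\mathcal X_0$ and $\mathcal W_0$ contain one representative per cell, and let $[w]$ be the representative of $w$. On finite domains we can take $N\le|\mathcal X||\mathcal W|$. For SE and Matérn kernels on subsets of the unit cube we can take $\ln N=O(\ln T)$, whatever $\mathcal W$ is.

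**Learner's Goal and Regret** The reward is $R_t=f(x_t,w_t)$. For a known budget $T\ge8$, the extreme regret is
$$\Delta(T)=\sup_{x\in\mathcal X}\mathbb E\Big[\max_{t\le T}f(x,w_t)\Big]-\mathbb E\Big[\max_{t\le T}R_t\Big].$$

**Limitations of Existing Methods** The analysis of kernel-ETC pays for $|\mathcal W|$ twice. It discards the rewards earned during exploration, which is harmless if every $w$ is likely to appear again. It also passes from the average posterior variance to the largest one through $\underline p$, which ignores what nearby values of $w$ reveal about each other. We remove both losses.

**Design and Estimation** Let $\Gamma(T)$ be the least $\Gamma\ge1$ with the following property. Every nonempty finite $A\subset\mathcal X$ carries a distribution $\pi_A$ such that
$$g(z)^2\le\Gamma\,\big(\mathbb E_{\pi_A\otimes p}[g^2]+\|g\|^2/T\big)\qquad\text{for all }g\in\mathcal H(k),\ z\in A\times\mathcal W.\tag{1}$$
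With $V=\mathbb E_{\pi_A\otimes p}[\phi\otimes\phi]+I/T$, condition (1) is equivalent to $\langle\phi(z),V^{-1}\phi(z)\rangle\le\Gamma$ on $A\times\mathcal W$. Any upper bound on $\Gamma(T)$ may be used in its place below.

Given $L$ independent points $z_i\sim\pi_A\otimes p$ with responses $y_i$, and a scale $b>0$, define
$$\hat f(x,w)=\operatorname{clip}_{[-b,b]}\Big(\frac1L\sum_{i=1}^L\langle\phi(x,[w]),V^{-1}\phi(z_i)\rangle\,y_i\Big),\qquad \varepsilon(L)=5b\sqrt{\frac{\Gamma(T)\ln(2NT^2)}{L}}.\tag{2}$$
In the environmental model we take $b=B+\sigma$.

**Proposed Algorithm** Suppose that the record is $m$ and $n$ steps remain. Committing to $x$ gives the expected final record
$$U_n(m,x)=\mathbb E\Big[m\vee\max_{i\le n}f(x,W_i)\Big],\qquad W_i\overset{\text{iid}}{\sim}p.$$
Let $\hat U^{(j)}_n$ be the same quantity with the estimate $\hat f_j$ in place of $f$. The true record is hidden by noise, so the algorithm maintains a lower confidence bound on it.

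> **Algorithm 1** Kernel-RE.
>
> 1. Set $J=\lfloor\log_2T\rfloor-1$, $A_1=\mathcal X_0$, $m_1=-\infty$ and $n_1=T$.
> 2. For $j=1,\dots,J-1$:
>    - Set $L_j=2^j$, $n_{j+1}=n_j-L_j$ and $\varepsilon_j=\varepsilon(L_j)$.
>    - Draw $L_j$ inputs independently from $\pi_{A_j}$, query them, and compute $\hat f_j$ from this batch alone.
>    - For $t$ in the batch, let $\hat R_t=\hat f_j(x_t,w_t)$. Set $m_{j+1}=m_j\vee\max_t(\hat R_t-\varepsilon_j)$.
>    - Let $A_{j+1}$ consist of the $x\in A_j$ at which $\hat U^{(j)}_{n_{j+1}}(m_{j+1},x)$ is within $2\varepsilon_j$ of its maximum over $A_j$.
> 3. Query one point of $A_J$ for the remaining $L_J=n_J$ steps.

**Theoretical Analysis** The MIG is $\gamma(T)=\frac12\sup_{z_1,\dots,z_T}\ln\det(I+\sigma^{-2}K_T)$, where $K_T=(k(z_s,z_t))_{s,t}$.

For $\mathcal W\subset[0,1]^{d_2}$, call $p$ *$c$-spread* if there is $\tau\in[0,1]$ such that:

- every closed axis-parallel subcube of $[0,1]^{d_2}$ with side $r\ge\tau$ has mass at least $cr^{d_2}$;
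- every point of $\mathcal W$ has mass at least $c\tau^{d_2}$.

A density bounded below by $c$ on the cube is $c$-spread. The uniform distribution on the grid $\{0,1/M,\dots,1\}^{d_2}$ is $4^{-d_2}$-spread for every $M$.

**Theorem 2.1.** *There is an absolute constant $C$ such that Algorithm 1 satisfies*
$$\Delta(T)\le C(B+\sigma)\sqrt{\frac{\Gamma(T)\ln(NT)}{T}}.$$
*Moreover:*

*(a) If $\mathcal W$ is finite, then $\Gamma(T)\le\max\{1,\,C_\sigma\gamma(T)/\underline p\}$, where $C_\sigma=2\max\{1,\sigma^{-2}\}/\ln(1+\sigma^{-2})$.*

*(b) If $\mathcal X\subset[0,1]^{d_1}$ and $p$ is $c$-spread, then*
$$\Gamma(T)\le\frac{C_k}{c}\times\begin{cases}(\ln T)^{d_1+2d_2}&\text{for the SE kernel},\\ T^{D/(2\nu+D)}&\text{for the Matérn-}\nu\text{ kernel},\end{cases}$$
*where $C_k$ depends only on the kernel and the dimensions. Hence $\Delta(T)=\tilde O(T^{-1/2})$ and $\Delta(T)=\tilde O(T^{-\nu/(2\nu+D)})$, respectively, uniformly in $|\mathcal W|$.*

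The next theorem shows that the kernel must have some structure for a bound like (b) to hold.

**Theorem 2.2.** *Let $\mathcal W$ be finite and let $T\ge\max\{8,1/\underline p\}$. There are a finite $\mathcal X$ with $\ln|\mathcal X|=O(\ln T)$ and a kernel with $\gamma(T)=O(\ln^2T)$ such that every algorithm has, for some $f$ with $\|f\|\le B$,*
$$\Delta(T)\ge\frac18\min\Big\{B,\ 2\sigma\sqrt{\frac{\ln T}{\underline p\,T}}\Big\}.$$

Both proofs are in Appendix A.

**Proof Sketch** We follow the potential $\Phi_j=\max_{x\in A_j}U_{n_j}(m_j,x)$, which starts essentially at the benchmark. By the arithmetic–geometric mean inequality, spending $L$ of the remaining $n$ steps on inputs that are $\varepsilon$-optimal for $U_n(m,\cdot)$ costs at most $\varepsilon L/n$. Understating the rewards of those steps by $\varepsilon$ has the same cost. The inequality needs independence, so we fix the inputs of each batch in advance and recompute the objective afterwards. The losses sum to $O(\sum_jL_j\varepsilon_j/T)$.

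**Discussions** On finite domains, part (a) sharpens Theorem 4.1 of Iwazaki et al. (2024). It removes their additive term, which is exponential in $\underline pT$, and a factor $\sqrt{\ln T/\ln(2/\underline p)}$. The larger gain is part (b), which applies where their bounds are vacuous.

Theorem 2.2 with uniform $p$ and $|\mathcal W|=T$ rules out every general bound of the form $|\mathcal W|^{a}\operatorname{poly}(\gamma(T),\ln T)/\sqrt T$ with $a<1/2$.

Algorithm 1 may eliminate the benchmark's optimal input even when all confidence bounds hold. It does so only when another input is better for the current certified record and remaining budget.

## 3 HETEROSCEDASTIC MODEL SETTING

**Problem Setup** The reward is now the observation itself: $R_t=y_t=f(x_t)+\rho(x_t)Z_t$, where $x_t\in\mathcal X\subset\mathbb R^d$ and the $Z_t$ are independent standard normal variables. The regret is
$$\Delta(T)=\sup_x\mathbb E\Big[f(x)+\rho(x)\max_{t\le T}Z_t\Big]-\mathbb E\Big[\max_{t\le T}y_t\Big].$$

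**Regularity Assumptions** We assume $\|f\|_{\mathcal H(k_f)}\le B_f$, $\|\rho\|_{\mathcal H(k_\rho)}\le B_\rho$ and $\rho\ge0$, with both kernels at most $1$ on the diagonal. No positive lower bound on $\rho$ is needed. Let $\gamma_f$ and $\gamma_\rho$ be the MIGs at unit noise variance. Define $N$, $\Gamma(T)$ and $\pi_A$ using $k=(k_f+k_\rho)/2$ and a one-point $\mathcal W$, and put $b=\sqrt2(B_f+B_\rho)$.

**Proposed Algorithm** In batch $j<J$, draw $L_j/2$ inputs from $\pi_{A_j}$ and query each twice, obtaining $y$ and $y'$. Apply (2) to the responses $y$ to get $\hat f_j$, and to the responses $\frac{\sqrt\pi}{2}|y-y'|$ to get $\hat\rho_j$. With $\kappa=\sqrt{2\ln(2T)}$, run Algorithm 1 using
$$\hat R_t=y_t,\qquad \varepsilon_j=(1+\kappa)\,\varepsilon(L_j/2),\qquad \hat U^{(j)}_n(m,x)=\mathbb E_Z\Big[m\vee\big(\hat f_j(x)+\hat\rho_j(x)\max_{i\le n}Z_i\big)\Big].$$

**Theoretical Analysis** The following theorem is proved in Appendix B.

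**Theorem 3.1.** *There is an absolute constant $C$ such that this algorithm satisfies*
$$\Delta(T)\le C(B_f+B_\rho)\sqrt{\frac{(1+\gamma_f(T)+\gamma_\rho(T))\ln(NT)\ln T}{T}}.$$
*Conversely, if $\rho$ is constant, every algorithm satisfies $\Delta(T)\ge\sup_xf(x)-\mathbb E f(x_{\hat t})$, where $\hat t\in\arg\max_ty_t$.*

On $[0,1]^d$, the MIG is polylogarithmic for SE kernels and $O(T^{d/(2\nu+d)})$ for Matérn kernels (Janz et al., 2026). When both kernels are of the same type, the regret is thus $\tilde O(T^{-1/2})$ or $\tilde O(T^{-\nu/(2\nu+d)})$. With the best exploration length, Theorems 3.1 and C.1 of Iwazaki et al. (2024) give $\tilde O(T^{-1/3})$ and $\tilde O(T^{-\nu/(3\nu+d)})$.

Scarlett et al. (2017, Theorem 1) show that the worst-case expected simple regret over an RKHS ball on $[0,1]^d$, under Gaussian noise of fixed variance, is $\Omega(T^{-1/2})$ for SE kernels and $\Omega(T^{-\nu/(2\nu+d)})$ for Matérn kernels. By the converse part of Theorem 3.1, these bounds apply to $\Delta(T)$ whenever the class for $\rho$ contains a positive constant. This holds for Matérn $k_\rho$, so our Matérn exponent is optimal.

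## 4 SEARCH-BASED VARIANTS AND MINIMAX RATES

In the environmental model, the learner is credited for a good query even if it cannot tell which query was good. When $d_2$ is small or $f$ is rough, scattering queries over the plausible maximizers can therefore beat elimination. We show that the better of the two strategies is minimax optimal in large environments.

Let $d_1,d_2\ge1$, $\mathcal X=[0,1]^{d_1}$ and $\mathcal W=I_M^{d_2}$, where $I_M=\{0,1/M,\dots,1\}$ and $I_\infty=[0,1]$. Define $\theta=\max\{\theta_1,\theta_2\}$ by the following table.

| Kernel | $\theta_1$ (elimination) | $\theta_2$ (search) |
|---|---|---|
| Matérn, $\nu\le2$ | $\dfrac{\nu}{2\nu+D}$ | $\dfrac{\nu}{d_1+d_2\max\{\nu,1\}}$ |
| Matérn, $\nu>2$ | $\dfrac{\nu}{2\nu+D}$ | $\dfrac{\nu(d_1+4)+2d_2}{(d_1+2d_2)(2\nu+D)}$ |
| SE | $\dfrac12$ | $\dfrac{d_1+4}{2d_1+4d_2}$ |

For Matérn kernels, $\theta_2>\theta_1$ exactly when $d_2(\nu-1)<2\nu$. For the SE kernel, this happens exactly when $d_2=1$.

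**Theorem 4.1.** *Fix an SE or Matérn kernel and $B,\sigma,c>0$. The following hold as $T\to\infty$, with constants independent of $M$.*

*(a) For every $M\in\{1,2,\dots,\infty\}$ and every $p\ge c\cdot\mathrm{Unif}(\mathcal W)$, some algorithm has $\Delta(T)=\tilde O(T^{-\theta})$ for all $f$ with $\|f\|\le B$.*

*(b) If $p$ is uniform and $M^{d_2}\ge T$, every algorithm has $\sup_{\|f\|\le B}\Delta(T)=\Omega(T^{-\theta})$ for the Matérn kernel, and $\sup_{\|f\|\le B}\Delta(T)=\Omega(T^{-\theta}(\ln T)^{-D-2})$ for the SE kernel.*

The search algorithms and the proof are in Appendix C. For $\nu\le2$, the search samples from a lattice. For smoother kernels, it first fits a function $\tilde f$. At each later step, it guesses an environment $v$ and a center $u$ at random and queries a maximizer of $\tilde f(x,v)-H|x-u|^2$. Here $H$ bounds the curvature of the estimation error, which is much smaller than the bound on the curvature of $f$.

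## 5 CONCLUSIONS

The factor $\sqrt{|\mathcal W|}$ in the extreme regret is necessary for general kernels, and removable for SE and Matérn kernels in spread-out environments. For fine grids and the continuum, our upper and lower bounds agree up to logarithms. We do not claim that the rate in Theorem 4.1 is optimal for a fixed coarse grid. The results are statistical, and we have not studied computational cost or empirical performance.

# Supplementary Material

## A PROOFS OF SECTION 2

**Lemma A.1** (cf. Sen, 1970). *Let $Y_1,\dots,Y_n$ be independent and integrable, and let $Y_i^{(n)}$ be the maximum of $n$ independent copies of $Y_i$. Then $\mathbb E\max_iY_i\ge\frac1n\sum_i\mathbb EY_i^{(n)}$.*

*Proof.* The distribution functions satisfy $\prod_iF_i\le\frac1n\sum_iF_i^n$ by the arithmetic–geometric mean inequality. So $\max_iY_i$ stochastically dominates the uniform mixture of the $Y_i^{(n)}$. ∎

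The next lemma covers both models. In each, $U_n(m,x)$ is the expected maximum of $m$ and $n$ independent rewards of $x$.

**Lemma A.2.** *For $j<J$, let the random variable $e_j$ bound $|\hat R_t-R_t|$ for $t$ in batch $j$, and also bound $|\hat U^{(j)}_{n_{j+1}}(m_{j+1},x)-U_{n_{j+1}}(m_{j+1},x)|$ for $x\in A_j$. Define*
$$\zeta_j=e_j\mathbb 1\{e_j>\varepsilon_j\},\qquad\Phi_j=\max_{x\in A_j}U_{n_j}(m_j,x),\qquad G_j=\Phi_j-\min_{x\in A_j}U_{n_j}(m_j,x).$$
*Then*
$$\Phi_1-\mathbb E\max_{t\le T}R_t\le\frac{2G_1}{T}+\sum_{j<J}\Big(\frac{36L_j\varepsilon_j}{T}+6\,\mathbb E\zeta_j\Big).$$

*Proof.* Let $R^{(j)}$ be the largest reward in batch $j$, and let $x_j^\circ$ attain $\Phi_j$. Fix $j<J$. Since $e_j\le\varepsilon_j+\zeta_j$, the update rules give
$$\big(m_j\vee(R^{(j)}-2\varepsilon_j)\big)-\zeta_j\le m_{j+1}\le(m_j\vee R^{(j)})+\zeta_j,\qquad G_{j+1}\le4\varepsilon_j+2\zeta_j.\tag{A.1}$$

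If $e_j\le\varepsilon_j$, a maximizer of $U_{n_{j+1}}(m_{j+1},\cdot)$ over $A_j$ survives. Otherwise the estimated maximizer, which always survives, is $2\zeta_j$-optimal. The function $U_n$ is nondecreasing and $1$-Lipschitz in $m$, so in both cases
$$\Phi_{j+1}\ge U_{n_{j+1}}\big(m_j\vee(R^{(j)}-2\varepsilon_j),\,x_j^\circ\big)-3\zeta_j.\tag{A.2}$$

Condition on the history before batch $j$ and on the inputs of batch $j$. The conditional mean of the first term on the right of (A.2) is the expected maximum of $n_j$ independent variables. Of these, $L_j$ are $m_j\vee(R_t-2\varepsilon_j)$ for $t$ in the batch. Each of the other $n_{j+1}$ is the maximum of $m_j$ and a fresh reward of $x_j^\circ$. By Lemma A.1, this mean is at least
$$\frac1{n_j}\Big(\sum_{t\in\text{batch }j}\big(U_{n_j}(m_j,x_t)-2\varepsilon_j\big)+n_{j+1}\Phi_j\Big)\ge\Phi_j-\frac{L_j}{n_j}(G_j+2\varepsilon_j).$$

For the last batch, $\mathbb E[m_J\vee R^{(J)}]\ge\mathbb E[\Phi_J-G_J]$. By (A.1), $m_J\vee R^{(J)}\le\max_tR_t+\sum_{j<J}\zeta_j$. Telescoping gives
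$$\Phi_1-\mathbb E\max_tR_t\le\sum_{j\le J}\frac{L_j}{n_j}\mathbb EG_j+\sum_{j<J}\Big(\frac{2L_j\varepsilon_j}{n_j}+4\,\mathbb E\zeta_j\Big).$$

Since $2^{J+1}\le T<2^{J+2}$, we have $n_j\ge T/2$ and $L_{j+1}/n_{j+1}\le\min\{1,8L_j/T\}$. Also $L_1/n_1=2/T$. Substituting the bound on $G_{j+1}$ from (A.1) finishes the proof. ∎

**Lemma A.3.** *Let $A\subset\mathcal X_0$ and $L\le T$. Let $(z_i,y_i)_{i\le L}$ be i.i.d. with $z_i\sim\pi_A\otimes p$. Suppose that $\mathbb E[y_i\mid z_i]=g(z_i)$ with $\|g\|\le b$, and that $\mathbb E[|y_i|^l\mid z_i]\le l!\,b^l/2$ for all integers $l\ge2$. Then, with probability at least $1-T^{-2}$, the estimate (2) is within $\varepsilon(L)$ of $g$ on $A\times\mathcal W$.*

*Proof.* Write $\Gamma=\Gamma(T)$ and $\beta=\ln(2NT^2)$. Clipping keeps the error at most $2b$, so we may assume $\Gamma\beta\le L$.

Fix $z\in A\times\mathcal W_0$ and let $a_z=V^{-1}\phi(z)\in\mathcal H(k)$. By (1),
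$$\mathbb E\,a_z(z_i)^2+\|a_z\|^2/T=\langle\phi(z),V^{-1}\phi(z)\rangle\le\Gamma.$$
By Cauchy–Schwarz, $|a_z|\le\Gamma$ on $A\times\mathcal W$. The variables $X_i=a_z(z_i)y_i$ have mean $g(z)-\langle a_z,g\rangle/T$, so the bias is at most $b\sqrt{\Gamma/T}$.

They also satisfy $\mathbb E|X_i|^l\le\frac{l!}2vs^{l-2}$ for $l\ge2$, with $v=\Gamma b^2$ and $s=\Gamma b$. Under this condition, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that their average deviates from its mean by at most $\sqrt{2v\beta/L}+s\beta/L$, except with probability $2e^{-\beta}$.

Take a union bound over the at most $N$ points $z$. Replacing $w$ by $[w]$ adds at most $b/T$, and clipping cannot increase the error. The total is at most $(3+\sqrt2)b\sqrt{\Gamma\beta/L}\le\varepsilon(L)$. ∎

A standard normal $Z$ satisfies $1\le\mathbb E|Z|^l\le l!/2$ for $l\ge2$. By Minkowski's inequality, $\mu+sZ$ therefore meets the moment condition of Lemma A.3 whenever $|\mu|+|s|\le b$.

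For SE and Matérn kernels, we extend functions to $\mathbb R^D$ with the same RKHS norm, and we set $\nu=\infty$ for the SE kernel. The Matérn RKHS is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$ with an equivalent norm (Wendland, 2005, Chapter 10). For this kernel, Cauchy–Schwarz gives, for every measurable $\varphi\ge0$,
$$\int\varphi(|\omega|)\,|\mathcal Fg(\omega)|\,d\omega\le C\|g\|\Big(\int_0^\infty\varphi(t)^2(1+t)^{-2\nu-1}dt\Big)^{1/2},\tag{A.3}$$
where $\mathcal F$ is the Fourier transform. We also use Markov's inequality for polynomials: if $P$ has degree at most $q$, then $\sup|P'|\le2q^2h^{-1}\sup|P|$ on any interval of length $h$.

**Lemma A.4.** *For a sufficiently large $C$ depending only on the kernel and $D$, set*

- *Matérn: $q=\lceil\nu\rceil$, $h=1/\lceil T^{1/(2\nu+D)}\rceil$ and $a=Ch^\nu$;*
- *SE: $q=\lceil\ln T\rceil$, $h=1$ and $a=C/T$.*

*For every $g\in\mathcal H(k)$ and every cube of side $h$, there is a polynomial $P$ of degree at most $q$ such that $|\partial^\alpha(g-P)|\le ah^{-|\alpha|}\|g\|$ on the cube whenever $|\alpha|\le2$ and $|\alpha|<\nu$.*

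*Proof.* For the Matérn kernel, write $g=g_1+g_2$, where $g_1$ has the frequencies $|\omega|\le1/h$. By (A.3), $|\partial^\alpha g_2|\le Ch^{\nu-|\alpha|}\|g\|$, and the derivatives of $g_1$ of order $q+1$ are at most $Ch^{\nu-q-1}\|g\|$. Take $P$ to be the Taylor polynomial of $g_1$ at the center of the cube.

For the SE kernel with lengthscale $\ell$, the reproducing property gives
$$|\partial^\alpha g|\le\|g\|\,\ell^{-|\alpha|}\prod_i\sqrt{(2\alpha_i-1)!!}\le\|g\|\,(\sqrt2/\ell)^{|\alpha|}\sqrt{|\alpha|!}.$$
Take $P$ to be the Taylor polynomial of $g$. The remainder and its derivatives up to order two are at most $\|g\|C_1^{q+1}\sqrt{(q+1)!}/(q-1)!$ for a constant $C_1$. This is at most $Ce^{-q}\|g\|$. ∎

### A.1 Proof of Theorem 2.1

*The regret bound.* Apply Lemma A.2 with $e_j=\sup_{A_j\times\mathcal W}|\hat f_j-f|\le2b$. Lemma A.3, applied conditionally on the earlier batches, gives $\mathbb E\zeta_j\le2b/T^2$. Moreover $G_1\le2B$, and $\Phi_1$ is within $B/T$ of the benchmark. Since $\sum_{j<J}\sqrt{L_j}\le2\sqrt T$,
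$$\Delta(T)\le\frac{17b}{T}+360\,b\sqrt{\frac{\Gamma(T)\ln(2NT^2)}{T}}.$$
The first term is absorbed because $\Gamma(T)\ge1$.

*Part (a).* Fix a finite $A$ and work in the span of $\phi(A\times\mathcal W)$. Choose $\pi$ to maximize $\ln\det V$, where $V=\Sigma+I/T$ and $\Sigma=\mathbb E_{\pi\otimes p}[\phi\otimes\phi]$. The derivative toward the point mass at any $x\in A$ is nonpositive, so
$$\sum_wp(w)\langle\phi(x,w),V^{-1}\phi(x,w)\rangle\le\operatorname{tr}(\Sigma V^{-1}).$$
Thus (1) holds with the constant $\operatorname{tr}(\Sigma V^{-1})/\underline p$.

To bound the trace, draw $z_1,\dots,z_T$ independently from $\pi\otimes p$. The posterior variance is
$$\sigma_{t-1}^2(z)=\sigma^2\Big\langle\phi(z),\Big(\sigma^2I+\sum_{i<t}\phi(z_i)\otimes\phi(z_i)\Big)^{-1}\phi(z)\Big\rangle.$$
Matrix inversion is operator convex and decreasing, so
$$\mathbb E\,\sigma_{t-1}^2(z_t)\ge\sigma^2\operatorname{tr}\big(\Sigma(\sigma^2I+T\Sigma)^{-1}\big)\ge\min\{1,\sigma^2\}\operatorname{tr}(\Sigma V^{-1})/T.$$
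Every sequence satisfies $\sum_t\sigma_{t-1}^2(z_t)\le2\gamma(T)/\ln(1+\sigma^{-2})$ (Srinivas et al., 2010, Lemmas 5.3 and 5.4). Hence $\operatorname{tr}(\Sigma V^{-1})\le C_\sigma\gamma(T)$.

*Part (b).* Take $q,h,a$ from Lemma A.4, and put $\Lambda=(q+1)^{d_1}$ and $r=h/(4d_2q^2)$. Fix a finite $A$, and partition $[0,1]^{d_1}$ into $h^{-d_1}$ cubes. For each cube $Q$ meeting $A$, the theorem of Kiefer and Wolfowitz (1960) gives a distribution $\pi^Q$ on $A\cap Q$ such that
$$\max_{A\cap Q}P^2\le\Lambda\,\mathbb E_{\pi^Q}P^2$$
for all polynomials $P$ in $x$ of degree at most $q$. Let $\pi_A$ be the average of these distributions.

Fix $g$ and $(x,w)\in A\times\mathcal W$, with $x\in Q$. Choose a closed cube $Q'\subset[0,1]^{d_2}$ of side $h$ containing $w$, and let $P$ approximate $g$ on $Q\times Q'$ as in Lemma A.4.

We claim that there is $E\subset Q'$ with $p(E)\ge cr^{d_2}$ on which $|P(x,\cdot)|\ge|P(x,w)|/2$. If $r<\tau$, take $E=\{w\}$. Otherwise, take a subcube of side $r$ containing a maximizer of $|P(x,\cdot)|$ on $Q'$. By Markov's inequality, $P(x,\cdot)$ varies on this subcube by at most half of that maximum, which proves the claim.

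It follows that $|P(x,w)|\le2\sqrt\Lambda\,\|P\|_{L^2(\pi^Q\otimes p(\cdot\mid E))}$. Replacing $P$ by $g$ on both sides gives
$$|g(x,w)|\le2\sqrt{\frac{\Lambda}{c\,h^{d_1}r^{d_2}}}\ \|g\|_{L^2(\pi_A\otimes p)}+3\sqrt\Lambda\,a\|g\|.$$
By Cauchy–Schwarz, $\Gamma(T)\le4\Lambda/(ch^{d_1}r^{d_2})+9\Lambda Ta^2$. Substituting $q$, $h$ and $a$ proves (b). ∎

### A.2 Proof of Theorem 2.2

Let $d=\lceil64\ln T\rceil$ and $\mathcal X=\{\pm d^{-1/2}\}^d$. Choose $w_0$ with $p(w_0)=\underline p$, and set
$$k((x,w),(x',w'))=\langle x,x'\rangle\,\mathbb 1\{w=w'=w_0\}.$$
This kernel has rank $d$, so $\gamma(T)\le\frac d2\ln(1+T/\sigma^2)$.

Put $\delta=\min\{B,2\sigma\sqrt{\ln T/(\underline pT)}\}$. Draw $\xi$ uniformly from $\mathcal X$, and let $f_\xi(x,w)=\delta\langle\xi,x\rangle\mathbb 1\{w=w_0\}$, which has norm $\delta$. Let $\mathbb P$ be the joint law of $\xi$ and the history. Let $\mathbb P_0$ be their law when the observations come from the zero function.

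Under $\mathbb P_0$, the vector $\xi$ is independent of the history. By Hoeffding's inequality, the event $E=\{\exists t:\langle\xi,x_t\rangle\ge1/4\}$ has $\mathbb P_0(E)\le Te^{-d/32}\le1/8$. Since $\mathbb E_0\langle\xi,x_t\rangle^2=1/d$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)=\frac{T\underline p\,\delta^2}{2d\sigma^2}\le\frac1{32}.$$
Pinsker's inequality yields $\mathbb P(E)\le1/4$. The learner's expected maximum is therefore at most $\delta/2$. The benchmark is $\delta(1-(1-\underline p)^T)\ge\delta(1-e^{-1})$. So the regret averaged over $\xi$ is at least $\delta/8$. ∎

## B DETAILS OF SECTION 3

### B.1 Proof of Theorem 3.1

Both $f$ and $\rho$ have norm at most $b$ in $\mathcal H(k)$. The response $y$ has mean $f(x)$. The response $\frac{\sqrt\pi}2|y-y'|$ is distributed as $\sqrt{\pi/2}\,\rho(x)|Z|$, so it has mean $\rho(x)$. Both meet the moment condition of Lemma A.3, because $|f|\le B_f$ and $\rho\le B_\rho$.

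Since $\mathbb E\max_{i\le T}|Z_i|\le\kappa$, Lemma A.2 applies with
$$e_j=\max_{A_j}\big(|\hat f_j-f|+\kappa|\hat\rho_j-\rho|\big)\le2b(1+\kappa).$$
Lemma A.3 gives $\mathbb E\zeta_j\le4b(1+\kappa)/T^2$. Also $G_1\le2b(1+\kappa)$, and $\Phi_1$ is within $b(1+\kappa)/T$ of the benchmark. Summing as in Appendix A.1 gives
$$\Delta(T)\le Cb(1+\kappa)\sqrt{\Gamma(T)\ln(NT)/T}.$$

For positive semidefinite matrices, $\det(I+K+K')\le\det(I+K)\det(I+K')$. So the MIG of $k$ at unit noise is at most $\gamma_f+\gamma_\rho$. Theorem 2.1(a) with $\underline p=\sigma=1$ now gives the upper bound.

If $\rho$ is constant, then $\max_ty_t=f(x_{\hat t})+\rho Z_{\hat t}\le f(x_{\hat t})+\rho\max_tZ_t$. Taking expectations proves the converse. ∎

## C DETAILS OF SECTION 4

In this appendix, $T$ is large and constants depend only on $k,B,\sigma,c,d_1,d_2$. We use two facts about the uniform distribution on $I_M$.

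- A closed interval in $[0,1]$ of length $r$ that meets $I_M$ has mass at least $r/4$. Indeed, for finite $M$ it contains at least $\max\{1,\lfloor rM\rfloor\}$ of the $M+1$ points.
- If $1/M\le r\le1$, the mass of $[0,r]$ lies between $r/2$ and $2r$.

### C.1 Proof of Theorem 4.1(a)

By the first fact, $p$ is $4^{-d_2}c$-spread with $\tau=1/M$. Theorem 2.1 thus covers the case $\theta_1\ge\theta_2$, and we assume $\theta_2>\theta_1$.

Let $(x^*,w^*)$ maximize $f$ on $\mathcal X\times\mathcal W$, with value $f^*$. The benchmark is at most $f^*$. It suffices to make at least $T/2$ conditionally independent queries, each of which earns at least $f^*-\tilde O(T^{-\theta_2})$ with probability at least $2\ln T/T$. All of them fail with probability at most $1/T$, which is negligible because $\theta_2<1$.

**The case $\nu\le2$.** Draw each $x_t$ uniformly from $\{0,s,2s,\dots,1\}^{d_1}$, where $1/s$ is an integer chosen below. Let $x$ be a lattice point nearest to $x^*$, and let $w\in\mathcal W$ satisfy $\|w-w^*\|_\infty\le s^{\max\{\nu,1\}}$. We claim that
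$$f(x,w)\ge f^*-Cs^\nu\sqrt{\ln(2/s)}.$$

For $\nu\le1$, this is (A.3) with $\varphi(t)=\min\{1,st\}$.

For $1<\nu\le2$, inequality (A.3) shows that $f$ has a bounded gradient, which handles the change in $w$. With $\varphi(t)=\min\{st,s^2t^2\}$, it also bounds the first-order Taylor remainder in $x$ by $Cs^\nu\sqrt{\ln(2/s)}$. The linear term in $x$ vanishes, because for each $i$ either $x_i^*\in\{0,1\}$ and $x_i=x_i^*$, or $\partial_{x_i}f(x^*,w^*)=0$. This proves the claim.

Each step produces such a pair $(x,w)$ with probability at least $C^{-1}s^{\nu/\theta_2}$. Taking $s$ of order $(K\ln T/T)^{\theta_2/\nu}$ for a large constant $K$ proves this case.

**The case $\nu>2$, including SE.** Here $f$ has bounded first and second derivatives.

*Exploration.* Spend $L=\lfloor T/2\rfloor$ steps sampling from $\pi_{\mathcal X_0}$ and compute $\hat f$. Put $\varepsilon=\varepsilon(L)=\tilde O(T^{-\theta_1})$. Let $\tilde f$ be the function of least RKHS norm that is within $\varepsilon$ of $\hat f$ on $\mathcal X_0\times\mathcal W_0$.

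We work on the event of Lemma A.3, whose complement contributes $O(T^{-2})$ to the regret. On this event, $\|\tilde f\|\le B$ and $|f-\tilde f|\le2\varepsilon+2B/T\le3\varepsilon$ on $\mathcal X\times\mathcal W$.

Fix $v\in\mathcal W$. Apply Lemma A.4 to $f-\tilde f$ on cubes of side $h$, and apply Markov's inequality in $x$ to the approximating polynomials on the slice $w=v$. The gradient and Hessian of $(f-\tilde f)(\cdot,v)$ then have norm at most $Cq^4h^{-2}(\varepsilon+a)$ on $\mathcal X$. For a suitable constant $C_0$, this is at most
$$H=T^{-\vartheta}(\ln T)^{C_0},\qquad\text{where }\vartheta=\frac{\nu-2}{2\nu+D}\text{ for Matérn and }\vartheta=\frac12\text{ for SE}.$$
For a large constant $K$, set
$$\delta=\big(KH^{d_1/2}\ln T/T\big)^{2/(d_1+2d_2)}=\tilde O(T^{-\theta_2}).$$
Since $\vartheta\le\theta_1<\theta_2$, we have $\delta\le\min\{1/9,H/4\}$ for large $T$.

*Search.* Let $\mathcal G$ be a maximal subset of $I_M\cap[\sqrt\delta,1-\sqrt\delta]$ whose points are at least $\sqrt\delta$ apart. Then $|\mathcal G|\le\delta^{-1/2}$. Let $\mu$ give mass $\sqrt\delta/3$ to each point of $\mathcal G$ and divide the remaining mass equally between $0$ and $1$. At each remaining step, independently draw $v\sim\mu^{\otimes d_2}$ and $u\sim\mathrm{Unif}([-1,2]^{d_1})$, and query
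$$x(u,v)\in\arg\max_{x\in\mathcal X}\big\{\tilde f(x,v)-H|x-u|^2\big\}.$$

*Step 1: some $v^*\in(\mathcal G\cup\{0,1\})^{d_2}$ satisfies $f(x^*,v^*)\ge f^*-C\delta$.*

If $1/M\ge\sqrt\delta$, then $\mathcal G\cup\{0,1\}=I_M$, and we take $v^*=w^*$.

Otherwise every point of $[0,1]$ is within $3\sqrt\delta$ of $\mathcal G$. Keep the coordinates of $w^*$ that lie in $\{0,1\}$, and move each other coordinate to a nearest point of $\mathcal G$. For a moved coordinate $i$, comparing $w^*$ with its two grid neighbors gives $|\partial_{w_i}f(x^*,w^*)|\le C/M\le C\sqrt\delta$. If $M=\infty$, this derivative is zero. Taylor's formula proves the step.

*Step 2: a ball of centers $u$ gives good inputs for $v^*$.*

Let $g=(f-\tilde f)(\cdot,v^*)$ and $u^*=x^*+\nabla g(x^*)/(2H)$. Write $x=x(u,v^*)$ and $\chi=x-x^*$. The definition of $x$ and the Hessian bound give
$$\tilde f(x,v^*)-\tilde f(x^*,v^*)\ge H|\chi|^2+2H\langle\chi,x^*-u\rangle,\qquad g(x)-g(x^*)\ge\langle\nabla g(x^*),\chi\rangle-\tfrac H2|\chi|^2.$$
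Adding these inequalities yields
$$f(x,v^*)-f(x^*,v^*)\ge\tfrac H2|\chi|^2+2H\langle\chi,u^*-u\rangle\ge-2H|u-u^*|^2.$$
Hence $f(x,v^*)\ge f^*-C\delta$ whenever $|u-u^*|\le\sqrt{\delta/H}$. This ball lies inside $[-1,2]^{d_1}$.

*Step 3: such an input is good on a box of environments.*

Suppose that $f(x,v^*)\ge f^*-C\delta$. Let $w\in\mathcal W$ satisfy $|w_i-v_i^*|\le\sqrt\delta$ when $v_i^*\in\mathcal G$, and $|w_i-v_i^*|\le\delta$ when $v_i^*\in\{0,1\}$. Let $w'$ agree with $w$ on coordinates of the first kind and with $v^*$ on the others.

The reflection $2v^*-w'$ lies in $\mathcal W$, so $f(x,2v^*-w')\le f^*$. The bound on second derivatives gives
$$f(x,w')\ge2f(x,v^*)-f(x,2v^*-w')-C\delta\ge f^*-C'\delta.$$
Since $\|w-w'\|_\infty\le\delta$, we also have $f(x,w)\ge f^*-C''\delta$.

*Conclusion.* Consider the event that $v=v^*$ and $w_t$ lies in the box of Step 3. A coordinate of the first kind contributes a factor of at least $\frac{\sqrt\delta}3\cdot\frac{\sqrt\delta}4$ to its probability under uniform $w_t$. A coordinate of the second kind contributes at least $\frac13\cdot\frac\delta4$. Under $p$, the event therefore has probability at least $c(\delta/12)^{d_2}$.

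Together with Step 2, each search step earns $f^*-C''\delta$ with probability at least
$$C^{-1}\delta^{d_2}(\delta/H)^{d_1/2}=C^{-1}K\ln T/T.$$
Taking $K\ge2C$ completes the proof. ∎

### C.2 Proof of Theorem 4.1(b)

Let $\xi$ be uniform on $\mathcal X$. For $r,s>0$, define
$$S_\xi=\big\{(x,w):|x-\xi|\le s,\ w\in[0,(d_2+2)r]^{d_2}\big\}.$$

**Lemma C.1.** *There are $c_1,c_2>0$, depending only on $d_1,d_2,\sigma$, with the following property. Let $p$ be uniform, $M^{d_2}\ge T$ and $T^{-1/d_2}\le r\le1$. Suppose that functions $f_0$ and $f_\xi$ and a number $\delta>0$ satisfy:*

1. *$f_\xi(x,w)\le f_\xi(\xi,w)$ for all $x,w$;*
2. *$f_\xi(x,w)\le\max\{f_\xi(\xi,w),f_\xi(\xi,w')\}-\delta$ whenever $(x,w)\notin S_\xi$ and $w'\in[0,r]^{d_2}$;*
3. *$Tr^{d_2}s^{d_1}\le c_1$ and $T\sup_x\mathbb E_{\xi,w}[(f_\xi-f_0)^2(x,w)]\le c_1$.*

*Then the regret of every algorithm on $f_\xi$, averaged over $\xi$, is at least $c_2\delta$.*

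*Proof.* Let $\mathbb P$ and $\mathbb P_0$ be the joint laws of $\xi$ and the history when the observations come from $f_\xi$ and $f_0$, respectively. Define
$$F=\{\exists t:w_t\in[0,r]^{d_2}\},\qquad E=\{\exists t:(x_t,w_t)\in S_\xi\}.$$
Since $r\ge1/M$ and $Tr^{d_2}\ge1$, we have $\mathbb P(F)\ge1-\exp(-2^{-d_2})=:2c_2$.

Under $\mathbb P_0$, the variables $\xi$, $x_t$ and $w_t$ are independent. So condition 3 gives $\mathbb P_0(E)\le Cc_1$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P)\le c_1/(2\sigma^2)$. By Pinsker's inequality, $\mathbb P(E)\le c_2$ if $c_1$ is small enough.

The difference $\max_tf_\xi(\xi,w_t)-\max_tf_\xi(x_t,w_t)$ is nonnegative by condition 1. By condition 2, it is at least $\delta$ on $F\setminus E$, an event of probability at least $c_2$. ∎

**Matérn kernels.** Let $n=KT$ for a large constant $K$, and choose the parameters as follows.

| Case | $h$ | $r$ | $s$ |
|---|---|---|---|
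| $\nu\le1$ | $n^{-1/D}$ | $h$ | $h$ |
| $1<\nu\le2$, $\theta_2>\theta_1$ | $n^{-1/(d_1+\nu d_2)}$ | $h^\nu$ | $h$ |
| $\nu>2$, $\theta_2>\theta_1$ | $n^{-1/(2\nu+D)}$ | $n^{-\theta_2}$ | $(rh^{2-\nu})^{1/2}$ |
| $\theta_1\ge\theta_2$ (so $\nu>1$) | $n^{-1/(2\nu+D)}$ | $\max\{h^\nu,T^{-1/d_2}\}$ | $h$ |

In the first three rows, $r^{d_2}s^{d_1}=1/n$. In the last row, $d_1+\nu d_2\ge2\nu+D$, so $Tr^{d_2}s^{d_1}\le\max\{1/K,h^{d_1}\}$. For large $T$, every row satisfies
$$T^{-1/d_2}\le r\le h,\quad s\le h,\quad h^{\nu-2}s^2=n^{-\theta},\quad Tr^{d_2}s^{d_1}\le1/K,\quad Th^{2\nu+D}\le1/K.\tag{C.1}$$
Set $\lambda=0$ in the first row, and $\lambda=n^{-\theta}/r\le1$ in the others.

Let $\psi(y)=\exp(-|y|^2/(1-|y|^2))$ for $|y|<1$ and $\psi(y)=0$ otherwise. Then $\psi(0)=1$ and $\psi(y)\le\max\{0,1-|y|^2\}$. Let $\psi_1:\mathbb R^{d_2}\to[0,1]$ be smooth, equal to $1$ on $[0,d_2+1]^{d_2}$, and supported in $[-1,d_2+2]^{d_2}$. Define
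$$f_0(x,w)=-a_0\lambda\sum_iw_i,\qquad f_\xi(x,w)=f_0(x,w)+a_0h^\nu\,\psi\Big(\frac{x-\xi}h\Big)\psi_1\Big(\frac wh\Big),\qquad\delta=a_0n^{-\theta}.$$

The function $\sum_iw_i$ has a smooth compactly supported extension from the unit cube. The scaling $\Psi\mapsto h^\nu\Psi(\cdot/h)$ does not increase the $H^{\nu+D/2}$ norm when $h\le1$. Hence $\|f_\xi\|\le B$ for a small constant $a_0>0$.

Condition 1 of Lemma C.1 is immediate. Condition 3 follows from (C.1) for large $K$, because $\mathbb E_{\xi,w}(f_\xi-f_0)^2\le Ch^{2\nu+D}$. For condition 2, take $(x,w)\notin S_\xi$ and $w'\in[0,r]^{d_2}$.

- In the first row, $f_\xi(x,w)=0$ and $f_\xi(\xi,w')=\delta$.
- In the other rows, if $w\notin[0,(d_2+1)r]^{d_2}$, then $f_\xi(x,w)\le a_0h^\nu-(d_2+1)\delta\le f_\xi(\xi,w')-\delta$.
- In the remaining case, $\psi_1(w/h)=1$ and $|x-\xi|>s$. Then $f_\xi(x,w)\le f_\xi(\xi,w)-a_0h^{\nu-2}s^2=f_\xi(\xi,w)-\delta$.

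Lemma C.1 gives regret $\Omega(T^{-\theta})$.

**The SE kernel.** Set
$$\delta=T^{-\theta}(\ln T)^{-D-2},\qquad r=\max\{T^{-\theta},T^{-1/d_2}\},\qquad s^2=T^{1/2-\theta}/\ln T,$$
and consider first the polynomials
$$f_0(x,w)=-\frac\delta r\sum_iw_i,\qquad f_\xi(x,w)=f_0(x,w)-\frac{\delta}{s^2}|x-\xi|^2.$$

Condition 1 is immediate. For condition 2, if $w\notin[0,(d_2+1)r]^{d_2}$, then $f_\xi(x,w)\le-(d_2+1)\delta\le f_\xi(\xi,w')-\delta$. Otherwise $|x-\xi|>s$, and $f_\xi(x,w)\le f_\xi(\xi,w)-\delta$.

Both for $d_2=1$ and for $d_2\ge2$, we have $Tr^{d_2}s^{d_1}=(\ln T)^{-d_1/2}$. Also $T\delta^2/s^4\to0$. So condition 3 holds for large $T$, and every algorithm has average regret at least $c_2\delta$ on these polynomials.

It remains to replace $f_\xi$ by a function in the RKHS ball. Convolution with a Gaussian is a linear bijection on polynomials of degree at most two. Therefore $f_\xi=\int_{\mathbb R^D}k(\cdot,z)P_\xi(z)\,dz$ for such a polynomial $P_\xi$, whose coefficients are $O((\ln T)^{-D-2})$.

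Let $\bar f_\xi$ be the same integral restricted to $|z|\le C\sqrt{\ln T}$. For large $C$, the Gaussian tail gives $|\bar f_\xi-f_\xi|\le T^{-2}$ on the unit cube. Moreover,
$$\|\bar f_\xi\|\le\int_{|z|\le C\sqrt{\ln T}}|P_\xi(z)|\,dz=O\big((\ln T)^{-(D+2)/2}\big),$$
which is at most $B$ for large $T$.

The laws of the history under $f_\xi$ and $\bar f_\xi$ have Kullback–Leibler divergence at most $T^{-3}/(2\sigma^2)$. By Pinsker's inequality, the two regrets differ by $O(T^{-3/2})=o(\delta)$. Hence some $\bar f_\xi$ forces regret $\Omega(\delta)$. ∎
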